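# Resilient Output Formation Tracking of Linear Multi-Agent Systems with Every Sensor Attacked: Hindsight Guarantees and the Limits of Exact Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and Hu stated that heterogeneous linear agents can track a time-varying output formation exponentially under any false data injection (FDI) sensor attack with bounded derivative. We show that no deterministic causal controller can do so unless every follower is open-loop stable, and we replace the statement by guarantees that adapt to the actual attack. The followers are exactly known, free of process disturbances, stabilizable and detectable. They satisfy the regulator equations, and each is reached once by a time-respecting path from the leader. For followers without imaginary-axis eigenvalues, we construct one distributed controller, with growing memory and no attack information, that has two properties. 1) For each attack with a bounded derivative of some order $q$, its ultimate error is at most $\kappa$ times that of the best linear time-invariant controller chosen in hindsight among those that tolerate all such attacks. The constant $\kappa$ does not depend on the attack. For right-invertible minimum-phase followers it can be made arbitrarily close to $2$, and $2$ cannot be lowered. 2) Periodic and almost periodic attacks are rejected exactly. We also characterize exact tracking against attacks with Denjoy–Carleman derivative bounds and growth $e^{\beta t}$. For a non-Hurwitz follower it is possible if and only if the class is quasianalytic and no eigenvalue has real part in $[0,\beta]$. Convergence can then be made exponential.

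## I. Introduction

In output formation tracking, followers with different dynamics must hold a moving shape around a leader. Each follower depends on its own sensors and on a network, and both may fail. Secure estimation handles arbitrary sensor corruption when enough sensors remain honest [2], [3]. The case in which every sensor is falsified is less well understood.

Feng and Hu [1, Theorem 2] treat this case over switching digraphs. They assert exponential tracking for all attacks whose derivative has an unknown bound. Later work gives guarantees of other kinds. Zuo, Zhang and Wang [4] obtain ultimate boundedness for sensor attacks that have bounded derivatives and are correlated between neighbors. The designs in [5], [6] address attacks on actuators or on the observer layer. Peak error bounds for a fixed linear observer under full sensor attacks are given in [7], where attack-robustness requires a Hurwitz plant. Adaptive regulation rejects finitely many unknown harmonics [8], [9]. Online control competes with linear controllers in cumulative cost under bounded disturbances [10]. To our knowledge, no earlier result competes with them in ultimate peak error attack by attack, or determines which derivative bounds allow exact tracking.

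This paper keeps the agent, sensor and network models of [1]. Its contributions are as follows.

- For followers without imaginary-axis eigenvalues, one controller is within a constant factor of the best tolerant linear controller for each attack of finite order (Theorem 1). This covers the attacks of [1], as well as discontinuous attacks and attacks with unbounded first derivative. The error vanishes for periodic and almost periodic attacks (Corollary 1).

- If such a follower is also right invertible and minimum phase, the factor is $2+\delta$. For attacks with $\|\dot a\|\le L$, the ultimate error is then at most $(2+\delta)\gamma L$, with an explicit $\gamma$ and with $L$ unknown. In the worst case no controller does better than $\gamma L$, and no controller that rejects eventually periodic attacks does better than $2\gamma L$ (Theorem 2).

- Exact tracking against a Denjoy–Carleman class of attacks is characterized by a necessary and sufficient condition (Theorem 3). In particular, **[1, Theorem 2] is false whenever some follower is not Hurwitz**, so its conclusion cannot be retained for all the attacks it allows.

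- The average dwell time and activation ratio conditions of [1] are replaced by one time-respecting path to each follower.

Several ideas are borrowed. Searching a countable list of hypotheses for those consistent with the data is used by Tse, Dahleh and Tsitsiklis [11]. The factor two for estimates consistent with the data is classical in set-membership estimation [12], and intersecting confidence sets to adapt to an unknown class appears in [13]. Our filters come from the duality argument of optimal recovery [14]. They are related to Dokuchaev's predictors for signals with limited or rapidly decaying spectrum [15] and to repetitive control [16]. Encoding signs in an unstable state is familiar from [17]. Finite-time distributed estimation over time-varying graphs is known [18], and we claim no novelty for the leader estimator.

Section II formulates the problem. Section III constructs the controller, and Section IV proves the lower bounds. Section V gives examples, and Section VI concludes.

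## II. Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Derivatives of nonsmooth signals are weak derivatives, and bounds on measurable signals hold almost everywhere. For an integer $q\ge0$, put
$$\Lambda_q(a)=\lim_{T\to\infty}\operatorname*{ess\,sup}_{t\ge T}\|a^{(q)}(t)\|,$$
with $\Lambda_q(a)=\infty$ if $a^{(q)}$ is not a function on any half-line. For a matrix kernel $H$ on $[0,\infty)$, write
$$(H*a)(t)=\int_0^tH(s)a(t-s)\,ds,\qquad |H|_q=\int_0^\infty(1+s)^q\|H(s)\|\,ds.$$
We call $H$ *$q$-null* if $|H|_q<\infty$ and $\int_0^\infty s^kH(s)\,ds=0$ for $0\le k<q$.

A *weight sequence* is a positive sequence $M=(M_k)_{k\ge0}$ with $M_0=1$ and $M_k/M_{k-1}$ nondecreasing. It satisfies
$$M_k\ge M_1^{k-j}M_j,\qquad 0\le j\le k.\tag{1}$$
It is *quasianalytic* if $\sum_{k\ge1} M_{k-1}/M_k=\infty$. For example, $M_k=1$ and $M_k=k!$ are quasianalytic, and $M_k=(k!)^2$ is not.

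**Lemma 1** (Denjoy–Carleman; [19, Theorems 1.3.5 and 1.3.8]). Let $M$ be a weight sequence.

(i) Suppose that $M$ is quasianalytic and that a smooth $g$ on a compact interval satisfies $|g^{(k)}|\le cb^kM_k$ for all $k\ge0$. If $g$ and all its derivatives vanish at one point, then $g\equiv0$.

(ii) If $M$ is not quasianalytic, there are $\ell>0$ and a smooth $\chi$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[\ell,\infty)$, and $|\chi^{(k)}|\le2^kM_k$ for all $k\ge0$.

### B. Heterogeneous Linear Multi-Agent Systems

The followers $i=1,\dots,N$, the leader and the formation shape obey
$$\begin{aligned}\dot x_i&=A_ix_i+B_iu_i,& y_i&=C_ix_i,\\ \dot x_0&=A_0x_0,& y_0&=C_0x_0,\\ \dot h_i&=A_{hi}h_i,& y_{hi}&=C_{hi}h_i,\end{aligned}$$
where $x_i\in\mathbb R^{n_i}$ and all outputs lie in $\mathbb R^p$. Follower $i$ knows its own model, the pair $(A_0,C_0)$ and the signal $h_i$. Its tracking error is $e_i=y_i-y_{hi}-y_0$.

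**Assumption 1.** Each $(A_i,B_i)$ is stabilizable, each $(A_i,C_i)$ is detectable, and the following regulator equations are solvable:
$$\begin{aligned}X_iA_0&=A_iX_i+B_iU_i,&C_0&=C_iX_i,\\X_{hi}A_{hi}&=A_iX_{hi}+B_iU_{hi},&C_{hi}&=C_iX_{hi}.\end{aligned}$$

We drop the index $i$ when one follower is considered. Let $\mathcal X^+$ be the real spectral subspace of $A$ for the eigenvalues with positive real part. If $\mathcal X^+\neq\{0\}$, let $\mu>0$ be the smallest of these real parts, and for $q\ge1$ define
$$\|\theta\|_{(q)}=\sup_{s\ge0}\|CA^qe^{-As}\theta\|,\qquad \gamma_q=\max\{\|C\theta\|:\theta\in\mathcal X^+,\ \|\theta\|_{(q)}\le1\}.$$

**Lemma 2.** Let Assumption 1 hold and $\mathcal X^+\ne\{0\}$. There are constants $c_0$ and $\ell_q$ such that, for all $\theta\in\mathcal X^+$:

(i) $\|\theta\|\le c_0\max_{0\le s\le1}\|Ce^{-As}\theta\|$;

(ii) if $\|Ce^{At}\theta\|=O(e^{\beta t})$ as $t\to\infty$ for some $\beta<\mu$, then $\theta=0$;

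(iii) the supremum defining $\|\theta\|_{(q)}$ is attained in $[0,\ell_q]$.

Moreover, $\|\cdot\|_{(q)}$ is a norm on $\mathcal X^+$ and $0<\gamma_q<\infty$.

*Proof:* By detectability, the restriction of $(A,C)$ to $\mathcal X^+$ is observable. This gives (i). For each $\beta'<\mu$, the restriction of $e^{-At}$ to $\mathcal X^+$ has norm $O(e^{-\beta't})$. In (ii), part (i) gives $\|e^{At}\theta\|=O(e^{\beta t})$. Hence $\|\theta\|=O(e^{(\beta-\beta')t})$, and we take $\beta'>\beta$.

Since $A$ is invertible on $\mathcal X^+$, part (i) bounds the maximum of $\|CA^qe^{-As}\theta\|$ over $[0,1]$ from below by a positive multiple of $\|\theta\|$. The same function is $O(e^{-\mu s/2}\|\theta\|)$. This proves (iii) and the remaining claims. ∎

We call a follower *minimum phase* if
$$\operatorname{rank}\begin{bmatrix}sI-A&-B\\C&0\end{bmatrix}=n+p\quad\text{whenever }\operatorname{Re}s\ge0.\tag{2}$$
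This includes right invertibility. It is used only to obtain the constant $2+\delta$.

### C. Unreliable Communication Network

The digraph on the nodes $0,\dots,N$ is constant on intervals $[t_k,t_{k+1})$ with $t_{k+1}-t_k\ge\tau>0$. The followers know $N$ and $\tau$, but not the graphs.

**Assumption 2.** For each follower $i$, there are distinct nodes $0=i_0,i_1,\dots,i_l=i$ and indices $k_1\le\dots\le k_l$ such that the edge $(i_{j-1},i_j)$ is present on $[t_{k_j},t_{k_j+1})$ for $1\le j\le l$.

**Remark 1.** Assumption 1 of [1] forces a leader-rooted graph to occur at least once, so it implies Assumption 2. Here no individual graph needs to be rooted, and the network may eventually fail forever.

### D. Malicious FDI Attack Model

Follower $i$ measures only $y_i^c=y_i+a_i$. The attack $a_i:[0,\infty)\to\mathbb R^p$ is unknown, measurable and locally bounded.

**Definition 1.** An attack has *order* $q\ge0$ if $a=a_\flat+a_\sharp$ with $a_\flat$ and $a_\sharp^{(q)}$ bounded. For a weight sequence $M$ and $\beta\ge0$, it belongs to $\mathcal A(M,\beta)$ if there are $b,c,t_a$ such that it is smooth on $[t_a,\infty)$ and
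$$\|a^{(k)}(t)\|\le c\,b^kM_ke^{\beta t},\qquad k\ge0,\ t\ge t_a.$$

The attacks of [1] have order $1$. If $\Lambda_q(a)<\infty$, then $a$ has order $q$: take $a_\sharp=a$ on a suitable half-line and extend it backwards by its Taylor polynomial of degree $q-1$. Attacks of finite order grow at most polynomially.

### E. Main Objective

A *controller* is any deterministic causal rule for generating inputs and messages such that the closed loop has exactly one solution on each interval $[0,t]$. It has access to $x_i(0)$ and $a_i$ only through $y_i^c$.

Suppose that a follower knows a solution of $\dot\zeta=A_0\zeta$ with $C_0\zeta=y_0$. Set
$$u=U\zeta+U_hh+v,\qquad \bar x=x-X\zeta-X_hh.\tag{3}$$
The regulator equations give
$$\dot{\bar x}=A\bar x+Bv,\qquad e=C\bar x,\qquad y^c-C_0\zeta-y_h=e+a.\tag{4}$$

**Definition 2.** Let $\mathcal F_q$ be the set of $q$-null $p\times p$ kernels $G$ with
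$$\int_0^\infty G(s)Ce^{-As}\theta\,ds=C\theta,\qquad\theta\in\mathcal X^+.\tag{5}$$
The *hindsight error* of an attack of finite order is
$$J(a)=\inf\Big\{\limsup_{t\to\infty}\|(G*a)(t)\|:\ q\ge0,\ a\text{ has order }q,\ G\in\mathcal F_q\Big\}.$$

This benchmark is at least as demanding as the best tolerant linear controller tuned to the actual attack.

**Lemma 3.** Consider a proper finite-dimensional linear time-invariant controller from $e+a$ to $v$. Suppose that it *tolerates* order $q$, meaning that it internally stabilizes (4) and keeps $e$ bounded under every attack of order $q$. Then $\limsup_{t\to\infty}\|e(t)\|\ge J(a)$ for each such attack.

*Proof:* Up to an exponentially decaying transient, $e=-G*a$ for an exponentially decaying kernel $G$. Boundedness for all attacks $t^qc$, $c\in\mathbb R^p$, forces $G$ to be $q$-null.

For $\theta\in\mathcal X^+$, take $\bar x=e^{At}\theta$, $a=-C\bar x$ and zero controller state. This solves the closed loop on $\mathbb R$ and tends to zero as $t\to-\infty$. Hence $C\theta=e(0)=\int_0^\infty G(s)Ce^{-As}\theta\,ds$, so $G\in\mathcal F_q$. ∎

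**Problem 1.** Find one distributed controller that, without attack information, bounds $\limsup_{t\to\infty}\|e_i(t)\|$ by a fixed multiple of $J_i(a_i)$. Determine the classes $\mathcal A(M,\beta)$ against which $e_i(t)\to0$ can be guaranteed.

## III. Distributed Design for Resilient Time-Varying Output Formation Tracking

Each follower first reconstructs the leader's output. It then estimates its own unstable state with a bank of filters and a list of tests, and compensates for that state.

### A. Reliable Distributed Leader Estimator Design

The leader is *informed* from the start. Informed nodes transmit $y_0(t)$, and uninformed followers are silent and apply $u_i=0$. Follower $i$ becomes informed at the end $t_i^*$ of the first interval of length $\tau/N$ throughout which it receives $y_0$. It then sets
$$\zeta_i(t)=e^{A_0(t-t_i^*)}W^\dagger\int_{-\tau/N}^0e^{A_0^Ts}C_0^Ty_0(t_i^*+s)\,ds,\tag{6}$$
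where $W^\dagger$ is the pseudoinverse of $W=\int_{-\tau/N}^0e^{A_0^Ts}C_0^TC_0e^{A_0s}ds$. From then on it transmits $C_0\zeta_i$.

**Proposition 1.** Under Assumption 2, every $t_i^*$ is finite and $C_0\zeta_i(t)=y_0(t)$ for $t\ge t_i^*$.

*Proof:* We have $\zeta_i(t_i^*)-x_0(t_i^*)\in\ker W$, which is the unobservable subspace of $(A_0,C_0)$. So every informed node does transmit $y_0$. Along the path in Assumption 2 we have $l\le N$. By induction on $j$, node $i_j$ is informed by time $t_{k_j}+j\tau/N$. ∎

### B. Filters for the Unstable Modes

For the rest of this section, fix a follower whose matrix $A$ has no eigenvalue on the imaginary axis. Move the time origin to $t_i^*$ and apply (3). If $A$ is Hurwitz, set $v=0$. Otherwise generate $\dot\xi=A\xi+Bv$ with $\xi(0)=0$, and form the available signal $z=(e+a)-C\xi$.

Write $\bar x(0)=\theta^*+\theta^-$, where $\theta^*\in\mathcal X^+$ and $\theta^-$ lies in the stable subspace. Then
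$$z(t)=Ce^{At}\theta^*+a^*(t),\qquad a^*(t)=a(t)+Ce^{At}\theta^-.\tag{7}$$
In particular, $z$ does not depend on $v$. Neither the time shift nor the added decaying term changes the order of the attack, $J$, $\Lambda_q$, or membership in $\mathcal A(M,\beta)$. The last assertion uses (1).

**Lemma 4.** If $H$ is $q$-null and $a=a_\flat+a_\sharp$ has order $q$, then
$$\limsup_{t\to\infty}\|(H*a)(t)\|\le\big(\sup\|a_\flat\|+\sup\|a_\sharp^{(q)}\|\big)|H|_q.$$
If $H$ is $q$-null with compact support and $\Lambda_q(a)<\infty$, the left side is at most $|H|_q\Lambda_q(a)$.

*Proof:* The bound for $a_\flat$ is immediate. Extend $a_\sharp$ to negative times by its Taylor polynomial of degree $q-1$, or by zero if $q=0$. Since $|H|_q<\infty$, extending the convolution integral to $[0,\infty)$ changes it by $o(1)$. Now expand $a_\sharp(t-s)$ about $t$. The polynomial part integrates to zero, and the remainder has norm at most $s^q\sup\|a_\sharp^{(q)}\|/q!$. For compactly supported $H$, apply this expansion to $a$ itself at large $t$. ∎

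**Proposition 2.** Let $M$ be quasianalytic, $0\le\beta<\mu$, $b>0$, $q\ge0$ and $\epsilon>0$. Let $\mathcal B$ be the set of smooth $a$ on $[0,\infty)$ with
$$\|a^{(k)}(t)\|\le b^kM_ke^{\beta t},\qquad k\ge q,\ t\ge0.$$
There is a $q$-null $n\times p$ kernel $\Gamma$, supported in $[0,1]$ and with range in $\mathcal X^+$, such that for all $\theta\in\mathcal X^+$ and $a\in\mathcal B$,
$$\int_0^1\Gamma(s)Ce^{-As}\theta\,ds=\theta,\qquad\Big\|\int_0^1C\Gamma(s)a(1-s)\,ds\Big\|\le\epsilon.\tag{8}$$
In particular, $C\Gamma\in\mathcal F_q$.

*Proof:* We work in $L^2([0,1];\mathbb R^p)$.

Step (i). Let $\mathcal P$ be the space of polynomials of degree less than $q$. Let $\mathcal K$ consist of the restrictions to $[0,1]$ of those $a\in\mathcal B$ with $a^{(k)}(0)=0$ for $k<q$. The restrictions of the members of $\mathcal B$ then form the set $\mathcal K+\mathcal P$. The set $\mathcal K$ is convex and symmetric. It is compact by the Arzelà–Ascoli theorem and a diagonal argument over derivatives and compact intervals.

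Step (ii). For $\theta\in\mathcal X^+$, put $\psi_\theta(t)=Ce^{A(t-1)}\theta$. We show that $\psi_\theta\in\mathcal K+\mathcal P$ implies $\theta=0$. Let $a\in\mathcal B$ agree with $\psi_\theta$ on $[0,1]$, and put $g=(a-\psi_\theta)^{(q)}$. By (1), on each interval $[0,R]$ there are constants $c_1,b_1$ with
$$\|g^{(k)}\|\le c_1b_1^kM_{k+q},\qquad k\ge0.$$
The weight sequence $(M_{k+q}/M_q)_k$ is quasianalytic, and $g=0$ on $[0,1]$. Lemma 1(i) gives $g\equiv0$. Thus $Ce^{A(t-1)}A^q\theta=a^{(q)}(t)=O(e^{\beta t})$. Lemma 2(ii) gives $A^q\theta=0$, so $\theta=0$.

Step (iii). Take a basis $\vartheta_1,\dots,\vartheta_m$ of $\mathcal X^+$ and a number $\epsilon'>0$. The set
$$\mathcal D_j=\mathcal K+\mathcal P+\operatorname{span}\{\psi_{\vartheta_l}:l\ne j\}$$
is closed, convex and symmetric. By Step (ii), it does not contain $\epsilon'\psi_{\vartheta_j}$. Separation gives $g_j\in L^2$ with $\langle g_j,\psi_{\vartheta_j}\rangle=1$ and $|\langle g_j,\cdot\rangle|\le\epsilon'$ on $\mathcal D_j$. A linear functional that is bounded on a subspace vanishes there. So $g_j$ annihilates $\mathcal P$ and every $\psi_{\vartheta_l}$ with $l\ne j$. The kernel $\Gamma(s)=\sum_j\vartheta_j\,g_j(1-s)^T$ has the required properties once $\epsilon'\sum_j\|C\vartheta_j\|\le\epsilon$. ∎

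Thus every $\mathcal F_q$ is nonempty, and Lemma 4 gives $J(a)<\infty$ for each attack of finite order.

We now choose the filter bank. Each $\mathcal F_q$ is a subset of a separable weighted $L^1$ space, so it has a countable subset that is dense for $|\cdot|_q$. List the union of these subsets over $q\ge0$ as $G_1,G_2,\dots$, and put
$$f_j=G_j*z,\qquad j\ge1.$$

One further filter provides exponential convergence. Fix a quasianalytic design sequence $M^\circ$, for instance $M_k^\circ=k!$. For $j\ge1$, take $\Gamma_j$ from Proposition 2 with
$$M=M^\circ,\quad q=0,\quad b=j,\quad\beta=(1-1/j)\mu,\quad\epsilon=e^{-j^2}.$$
Put $f_0=0$ on $[0,1)$ and $f_0=(C\Gamma_j)*z$ on $[j,j+1)$.

### C. Resilient Observer Design

The follower does not know which filter is accurate at present. It can, however, eventually refute any false statement about past accuracy, because a wrong value of $\theta^*$ produces a residual that outgrows the attack.

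A *test* consists of an integer $\nu\ge1$, a rational $r\ge0$, and either a filter index $j\ge0$ or a derivative order $q\ge1$. Enumerate all tests by $l=1,2,\dots$, and put $\rho_\theta(s)=z(s)-Ce^{As}\theta$. Let $S_l(t)$ be the set of $\theta\in\mathcal X^+$ that satisfy
$$\|\rho_\theta(s)\|\le\nu e^{(1-1/\nu)\mu s},\qquad0\le s\le t,\tag{9}$$
and, according to the type of the test, one of
$$\|f_j(s)-Ce^{As}\theta\|\le r+e^{-s},\qquad\nu< s< t,\tag{10}$$
$$\|\rho_\theta^{(q)}(s)\|\le r,\qquad\nu<s<t.\tag{11}$$
Condition (11) includes the existence of the derivative. The sets $S_l(t)$ are closed, convex and nonincreasing in $t$. They are bounded for $t\ge1$, by (9) and Lemma 2(i).

Fix a sampling period $\Delta>0$. At time $k\Delta$, $k\ge1$, the observer performs three steps.

1. Set $S=\mathcal X^+$.
2. For $l=1,\dots,k$ in order, replace $S$ by $S\cap S_l(k\Delta)$ if this intersection is nonempty.
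3. Let $\theta_k$ be the point of $S$ with least norm.

For $k\Delta\ge1$, we measure its error by
$$\varepsilon_k=\max_{k\Delta-1\le s\le k\Delta}\|Ce^{As}(\theta_k-\theta^*)\|.$$

**Proposition 3.** (a) For every attack of finite order,
$$\limsup_{k\to\infty}\varepsilon_k\le2\min\Big\{J(a),\ \inf_{q\ge1}\gamma_q\Lambda_q(a)\Big\}.$$

(b) If $a\in\mathcal A(M^\circ,\beta)$ with $0\le\beta<\mu$, then $\varepsilon_k=O(e^{-k\Delta})$.

*Proof:* In both cases $a^*(t)=O(e^{\beta t})$ for some $\beta<\mu$. So $\theta^*$ satisfies (9) for all $t$ when $\nu$ is large. Call test $l$ *true* if $\theta^*\in S_l(t)$ for all $t$, and *false* otherwise.

Step (i). *The set of a false test is eventually empty.* If $S_l(t)\ne\emptyset$ for all $t$, compactness gives a point $\theta\in\bigcap_tS_l(t)$. By (7) and (9),
$$Ce^{As}(\theta-\theta^*)=a^*(s)-\rho_\theta(s)=O(e^{\beta's})$$
for some $\beta'<\mu$. Lemma 2(ii) gives $\theta=\theta^*$, so the test is true.

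Step (ii). *If test $l$ is true, then $\theta_k\in S_l(k\Delta)$ for all large $k$.* For large $k$, the finitely many false tests preceding $l$ have empty sets and are skipped. The sets of the other preceding tests contain $\theta^*$. Hence $\theta^*\in S$ when the observer reaches $l$, and test $l$ is imposed.

Step (iii). Let $r>J(a)$ be rational. Choose an order $q$ of $a$ and $G\in\mathcal F_q$ with $\limsup\|G*a^*\|<r$. Differences of members of $\mathcal F_q$ are $q$-null. By density and Lemma 4, some $G_j\in\mathcal F_q$ also satisfies $\limsup\|G_j*a^*\|<r$. By (5) and (7),
$$f_j(t)-Ce^{At}\theta^*=(G_j*a^*)(t)-\int_t^\infty G_j(s)Ce^{A(t-s)}\theta^*\,ds.$$
The last integral tends to zero, because $e^{A(t-s)}\theta^*$ is uniformly bounded for $s\ge t$. So the test with data $\nu,r,j$ is true for large $\nu$. By Step (ii), both $\theta_k$ and $\theta^*$ eventually satisfy (10) with $t=k\Delta$. Therefore
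$$\varepsilon_k\le2r+2e^{1-k\Delta}\quad\text{for all large }k.\tag{12}$$
Let $r$ decrease to $J(a)$.

Step (iv). Let $r>\Lambda_q(a)$ be rational. The test with data $\nu,r,q$ is true for large $\nu$. By Step (ii) and (11), for all large $k$,
$$\|CA^qe^{As}(\theta_k-\theta^*)\|\le2r,\qquad\nu\le s\le k\Delta.$$
Suppose also that $k\Delta\ge\nu+1+\ell_q$. Lemma 2(iii) then gives $\|e^{As}(\theta_k-\theta^*)\|_{(q)}\le2r$ for $s\in[k\Delta-1,k\Delta]$. Hence $\varepsilon_k\le2\gamma_qr$. Letting $r$ decrease to $\Lambda_q(a)$ completes (a).

Step (v). Let $b,c,t_a$ be constants for $a^*\in\mathcal A(M^\circ,\beta)$. For large $j$ and $t\in[j,j+1)$, the function
$$s\mapsto a^*(t-1+s)/(ce^{\beta t})$$
lies in the set $\mathcal B$ used to define $\Gamma_j$. By (8),
$$\|f_0(t)-Ce^{At}\theta^*\|\le ce^{\beta t-j^2},$$
which is at most $e^{-t}$ for large $t$. So the test with filter index $0$, $r=0$ and large $\nu$ is true. Then (12) holds with $r=0$, which proves (b). ∎

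### D. Resilient Distributed Control against FDI Sensor Attacks

Take a smooth $\varphi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Put $\theta_{-1}=\theta_0=0$. On $[k\Delta,(k+1)\Delta]$, define
$$\bar\theta(t)=\theta_{k-1}+\varphi(t/\Delta-k)(\theta_k-\theta_{k-1}),\qquad d(t)=e^{At}\dot{\bar\theta}(t).$$
The signal $d$ is smooth and vanishes near $0$. It is known on this whole interval at time $k\Delta$.

Choose real rational matrices $\Psi,V$, possibly improper and without poles in $\operatorname{Re}s\ge0$, such that
$$(sI-A)\Psi(s)-BV(s)=I.\tag{13}$$
In general, take $\Psi=(sI-A-BK)^{-1}$ and $V=K\Psi$, with $A+BK$ Hurwitz. For a minimum-phase follower we choose differently. By its Smith form, the matrix in (2) has a rational right inverse without poles in $\operatorname{Re}s\ge0$. Its first $n$ columns give a solution of (13) with $C\Psi=0$.

The control law is (3) with
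$$v=V(\mathrm d/\mathrm dt)\,d.\tag{14}$$
Here the strictly proper part of $V$ acts as a stable filter with zero initial state, and the polynomial part acts on the known derivatives of $d$. Since $z$ does not depend on $v$, the closed loop is well posed.

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that no $A_i$ has an eigenvalue on the imaginary axis. Apply the controller given by (3), (6) and (14). For all initial states, each Hurwitz follower satisfies $e_i(t)\to0$ exponentially under every attack. Each other follower has the following properties.

(a) For every attack of finite order, $\bar x_i$ and $v_i$ are bounded, and
$$\limsup_{t\to\infty}\|e_i(t)\|\le\kappa_i\min\Big\{J_i(a_i),\ \inf_{q\ge1}\gamma_{i,q}\Lambda_q(a_i)\Big\}.\tag{15}$$
The constant $\kappa_i$ depends only on $(A_i,B_i,C_i)$ and the design choices $\Delta,\varphi,\Psi,V$.

(b) If the follower is minimum phase and $\delta>0$, then (15) holds with $\kappa_i=2+\delta$ for all sufficiently small $\Delta$.

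(c) If $a_i\in\mathcal A(M^\circ,\beta)$ for some $0\le\beta<\mu_i$, then $\bar x_i$, $v_i$ and $e_i$ tend to zero exponentially.

*Proof:* Put $\eta=\Psi(\mathrm d/\mathrm dt)d$. By (13), $\dot\eta=A\eta+Bv+d$ and $\eta(0)=0$. So $\eta-e^{At}\bar\theta$ solves the initial value problem that defines $\xi$. Since $\bar x=\xi+e^{At}\bar x(0)$,
$$\bar x(t)=\eta(t)+e^{At}\big(\theta^*-\bar\theta(t)\big)+e^{At}\theta^-.\tag{16}$$

Let $k$ be large, $t\in[k\Delta,(k+1)\Delta]$ and $j\in\{k-1,k\}$. Lemma 2(i) gives $\|e^{Aj\Delta}(\theta^*-\theta_j)\|\le c_0\varepsilon_j$. As $0\le t-j\Delta\le2\Delta$, it follows that
$$\|e^{At}(\theta^*-\theta_j)\|\le c_0e^{2\Delta\|A\|}\varepsilon_j,\tag{17}$$
$$\|Ce^{At}(\theta^*-\theta_j)\|\le\big[1+c_0\|C\|(e^{2\Delta\|A\|}-1)\big]\varepsilon_j.\tag{18}$$
The vector $\bar\theta(t)$ is a convex combination of $\theta_{k-1}$ and $\theta_k$. So both bounds hold with $\bar\theta(t)$ in place of $\theta_j$ and $\max\{\varepsilon_{k-1},\varepsilon_k\}$ in place of $\varepsilon_j$.

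On the same interval, $d(t)=\Delta^{-1}\varphi'(t/\Delta-k)e^{At}(\theta_k-\theta_{k-1})$. By (17), each fixed derivative of $d$ is bounded there by a constant times $\varepsilon_{k-1}+\varepsilon_k$. Each of $\Psi$ and $V$ is a polynomial plus a stable strictly proper matrix. Hence $\limsup\|\eta\|$ and $\limsup\|v\|$ are at most a constant times $\limsup\varepsilon_k$, and $\eta,v$ decay exponentially when $\varepsilon_k$ does. Now (16) and Proposition 3 give (a) and (c).

In the minimum-phase case $C\eta=0$. Then (16), (18) and Proposition 3 give (15) with
$$\kappa=2\big[1+c_0\|C\|(e^{2\Delta\|A\|}-1)\big].$$
Since $c_0$ does not depend on $\Delta$, this proves (b). For a Hurwitz follower, $v=0$ and the claim follows from (4). ∎

**Corollary 1.** In the setting of Theorem 1, suppose that the attack on a follower satisfies one of the following conditions for some $q\ge0$.

(i) For some quasianalytic $M$ and some $b,c,t_a$, we have $\|a^{(k)}(t)\|\le cb^kM_k$ for all $k\ge q$ and $t\ge t_a$.

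(ii) The attack has order $q$, and $\inf_{T\ge1}\Lambda_q\big(a(\cdot+T)-a\big)=0$.

Then $J(a)=0$ and $e(t)\to0$.

*Proof:* If $A$ is Hurwitz, then $0\in\mathcal F_q$ and there is nothing more to prove. Otherwise it suffices, by (15), to show that $J(a)=0$.

In case (i), the attack has order $q$. Apply Proposition 2 with $\beta=0$ to the shifts $a(t-1+\cdot)/c$, $t\ge t_a+1$. This gives $J(a)\le c\epsilon$ for every $\epsilon>0$.

In case (ii), fix any $q$-null kernel $\Gamma$ from Proposition 2. On $\mathcal X^+$, the operators $R_T=(I-e^{-AT})^{-1}$ exist and are uniformly bounded for $T\ge1$. By (8), the kernel
$$\widetilde G_T(s)=CR_T\big[\Gamma(s)-\Gamma(s-T)\big]$$
belongs to $\mathcal F_q$. For $t\ge T+1$,
$$(\widetilde G_T*a)(t)=CR_T\int_0^1\Gamma(s)\big[a(t-s)-a(t-s-T)\big]ds.$$
Lemma 4 gives $J(a)\le c_2\Lambda_q(a(\cdot+T)-a)$, with $c_2$ independent of $T$. ∎

**Remark 2.** The sequence $M$ in (i) need not be related to $M^\circ$. One controller handles all quasianalytic sequences at once. Condition (ii) covers any polynomial plus a bounded eventually periodic signal of unknown period and waveform. It also covers attacks whose $q$th derivative is almost periodic in the sense of Bohr.

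**Remark 3.** The controller stores its measurement history, and its work per step grows. Its filters come from an existence argument, and no transient bound is claimed. Bounded sensor noise is covered by (15) as part of $a$. Model errors and process disturbances are not covered.

## IV. Fundamental Limits of Resilient Formation Tracking

The lower bounds below hold for every controller in the sense of Section II-E, even a centralized one. Fix one follower, and fix all data other than its initial state $x(0)$ and its attack $a$. Put $z(t)=Ce^{At}x(0)+a(t)$. Then
$$y^c(t)=z(t)+C\int_0^te^{A(t-s)}Bu(s)\,ds.$$
By causality and uniqueness of solutions, *two pairs $(x(0),a)$ with the same $z$ on $[0,t]$ produce the same input on $[0,t]$.*

**Lemma 5.** Let $\theta\in\mathcal X^+$ and $\ell>0$. Let $w:\mathbb R\to\mathbb R^p$ be bounded, with $w(t)=Ce^{At}\theta$ for $t\le0$ and $w(t)=0$ for $t\ge\ell$. For $T>\ell$ and signs $s_k\in\{-1,1\}$, consider
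$$x(0)=\sum_{k\ge1}s_ke^{-AkT}\theta,\qquad a(t)=-\sum_{k\ge1}s_kw(t-kT).\tag{19}$$
Put $\delta_T=1/T+\sum_{j\ge1}\|Ce^{-AjT}\theta\|$, which tends to zero as $T\to\infty$. For every controller:

(a) some choice of signs gives $\limsup\|e\|\ge\|C\theta\|-\delta_T$;

(b) if $e(t)\to0$ whenever only finitely many signs equal $-1$, then some choice of signs gives $\limsup\|e\|\ge2\|C\theta\|-3\delta_T$.

*Proof:* The series converge because $e^{At}\theta$ decays exponentially as $t\to-\infty$. We have
$$z(t)=\sum_{k\ge1}s_k\big[Ce^{A(t-kT)}\theta-w(t-kT)\big],$$
and the $k$th term vanishes for $t\le kT$. So the input on $[0,kT]$ depends only on $s_1,\dots,s_{k-1}$. By variation of constants,
$$\|e(kT)-b_k-s_kC\theta\|\le\delta_T,\tag{20}$$
where the vector $b_k$ depends only on $s_1,\dots,s_{k-1}$.

For (a), choose the signs successively so that $\|b_k+s_kC\theta\|\ge\|C\theta\|$. The triangle inequality makes this possible.

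For (b), suppose that the signs up to an index $k'$ are fixed. If they are continued by $+1$, there is $k>k'$ with $\|e(kT)\|\le\delta_T$. By (20), $\|b_k+C\theta\|\le2\delta_T$. Fix $s_j=1$ for $k'<j<k$, and fix $s_k=-1$. Whatever the later signs are, (20) gives
$$\|e(kT)\|\ge\|b_k-C\theta\|-\delta_T\ge2\|C\theta\|-3\delta_T.$$
Repeating this step indefinitely proves (b). ∎

**Theorem 2.** Let Assumption 1 hold, and consider a follower with $\mathcal X^+\ne\{0\}$. Let $q\ge1$, $L>0$ and $\delta>0$.

(a) For every controller, there are an initial state and a bounded attack with $\|a^{(q)}\|\le L$ for which
$$\limsup_{t\to\infty}\|e(t)\|\ge(1-\delta)\gamma_qL.$$

(b) Suppose that the controller achieves $e(t)\to0$ for all initial states and all bounded eventually periodic attacks. Then (a) holds with $2-\delta$ in place of $1-\delta$.

Consequently, for a non-Hurwitz follower in Theorem 1, no controller satisfies (15) for all initial states and all attacks of finite order with $\kappa_i<2$.

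*Proof:* Choose $\theta\in\mathcal X^+$ with $\|\theta\|_{(q)}=1$ and $\|C\theta\|=\gamma_q$. Let $P$ be the Taylor polynomial of degree $q-1$ of $Ce^{At}\theta$ at $0$. Take a smooth $\chi_0$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
$$w(t)=Ce^{At}\theta\quad(t\le0),\qquad w(t)=\chi_0(t/\ell)P(t)\quad(t>0).$$
The derivatives of order below $q$ match at $0$. On $(0,\ell)$, Leibniz's rule gives $w^{(q)}=O(1/\ell)$. Fix $\ell$ so large that $\|w^{(q)}\|\le1$ on $\mathbb R$.

At any time $t$, at most one index $k$ satisfies $\ell-T<t-kT<\ell$. Terms with $t-kT\ge\ell$ vanish. The remaining terms lie in the exponentially decaying tail of $w$. So the attack in (19) is bounded, and $\|a^{(q)}\|\le1+\delta_T'$, where $\delta_T'\to0$ as $T\to\infty$, uniformly in the signs.

Multiply $\theta$ and $w$ by $L/(1+\delta_T')$, and apply Lemma 5 with $T$ large. This proves (a). If only finitely many signs equal $-1$, then for large $t$ the attack equals the periodic function $-\sum_{k\in\mathbb Z}w(t-kT)$. So Lemma 5(b) proves (b).

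Finally, Corollary 1 gives $J(a)=0$ for bounded eventually periodic attacks. A controller satisfying (15) therefore meets the hypothesis of (b). Hence $\kappa_i\gamma_qL\ge(2-\delta)\gamma_qL$ for every $\delta>0$. ∎

We can now characterize exact tracking. No restriction on imaginary-axis eigenvalues or on zeros is assumed.

**Theorem 3.** Let Assumptions 1 and 2 hold, let $M$ be a weight sequence, and let $\beta\ge0$. The following are equivalent.

1. Some controller achieves $e_i(t)\to0$ for all $i$, all initial states and all attacks $a_1,\dots,a_N\in\mathcal A(M,\beta)$.
2. Some distributed controller does so with exponential convergence.
3. For each $i$, either $A_i$ is Hurwitz, or $M$ is quasianalytic and $A_i$ has no eigenvalue $\lambda$ with $0\le\operatorname{Re}\lambda\le\beta$.

*Proof:* Statement 3 implies statement 2 by Theorem 1, where we take $M^\circ=M$ if some follower is not Hurwitz. Statement 2 implies statement 1. Now assume statement 1, and consider a follower that is not Hurwitz.

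Suppose that $A\omega=\lambda\omega$ with $\omega\ne0$ and $0\le\operatorname{Re}\lambda\le\beta$. Detectability gives $C\omega\ne0$. After multiplying $\omega$ by a complex scalar, we may assume $\operatorname{Re}(C\omega)\ne0$. Put $\psi(t)=\operatorname{Re}(e^{\lambda t}\omega)$. Then $C\psi\in\mathcal A(M,\beta)$ by (1), and $C\psi(t)$ does not tend to zero. The pairs
$$(x(0),a)=(0,0),\qquad(x(0),a)=(\psi(0),-C\psi)$$
both have $z=0$. Their errors therefore differ by $C\psi$, so they cannot both tend to zero. Thus no such eigenvalue exists. Since $A$ is not Hurwitz, $\mathcal X^+\ne\{0\}$.

Suppose next that $M$ is not quasianalytic. Take $\theta\in\mathcal X^+$ with $C\theta\ne0$, take $\chi$ from Lemma 1(ii), and put $w(t)=\chi(t)Ce^{At}\theta$. Leibniz's rule and (1) give
$$\|w^{(k)}(t)\|\le\|C\|\big(2+\|A\|/M_1\big)^kM_k\|e^{At}\theta\|,\qquad t\le\ell,$$
and $w=0$ for $t\ge\ell$. Summing over the shifts shows that every attack in (19) belongs to $\mathcal A(M,0)\subseteq\mathcal A(M,\beta)$. For large $T$, Lemma 5(a) gives $\limsup\|e\|>0$. This contradicts statement 1. ∎

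**Remark 4.** Take $M_k=(k!)^2$ and $\beta=0$. The attacks in this proof are then smooth on $[0,\infty)$ and have bounded derivatives. So [1, Theorem 2] fails whenever a follower is not Hurwitz. Adding one fixed ramp to all these attacks leaves the argument unchanged, so it also fails if the attacks are required to be unbounded.

There is a corresponding error in the proof of [1, Proposition 2]. The matrix $\bar C_i^T\bar C_iP_i\bar C_i^T\bar C_i$ is used there as a positive definite matrix of size $n_i+p$, but its rank is at most $p$.

## V. Examples

### A. A scalar follower

Let $A=\lambda>0$ and $B=C=1$. This follower is minimum phase, and $\gamma_q=\lambda^{-q}$. For attacks with $|\dot a|\le L$, Theorem 1 gives an ultimate error of at most $(2+\delta)L/\lambda$ without knowledge of $L$. By Theorem 2, no controller that rejects bounded eventually periodic attacks can guarantee less than $2L/\lambda$.

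For $T>0$, the kernel
$$\frac{\lambda}{(1-e^{-\lambda T})^2}\big(\mathbf 1_{[0,T)}-\mathbf 1_{[T,2T)}\big)$$
belongs to $\mathcal F_1$. It gives $J(a)\le\lambda T^2(1-e^{-\lambda T})^{-2}\Lambda_1(a)$. Letting $T\to0$ yields $J(a)\le\gamma_1\Lambda_1(a)$. By Theorem 2(b), the factor $2$ is therefore optimal even for the weaker guarantee $\limsup|e|\le\kappa J(a)$.

### B. The six followers simulated in [1]

Each of these followers has the eigenvalue $1$. For the first three, the other eigenvalue is negative. The last three have one further negative eigenvalue and one eigenvalue larger than $1$. Thus Theorem 1 applies with $\mu_i=1$. These followers have one input and two outputs, so parts (a) and (c) apply, but part (b) does not.

The eigenvector for the eigenvalue $1$ shows that $\gamma_{i,1}\ge1$. For any controller and each of the six followers, some initial state and some attack with $\|\dot a_i\|\le L$ therefore force an ultimate error of at least $(1-\delta)L$. The ramps simulated in [1] do not reveal this obstruction, because their second derivative vanishes.

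With $M_k^\circ=k!$, our controller tracks exponentially under those ramps. It also does so under
$$a_i(t)=\Big(t^3\sin\omega_it,\ \frac{e^{t/2}}{2+\sin t}\Big)^T$$
with $\omega_i$ unknown, since Cauchy's estimates place this signal in $\mathcal A(M^\circ,1/2)$. By Corollary 1, the same controller tracks asymptotically under a ramp plus a square wave of unknown amplitude and period. Neither of the last two attacks has a bounded derivative.

## VI. Conclusion

A bounded attack derivative does not permit exact formation tracking by a non-Hurwitz follower whose sensors are all attacked. For exactly known followers without imaginary-axis eigenvalues, one distributed controller nevertheless competes with the best tolerant linear controller for each attack of finite order. For minimum-phase followers its factor can be made arbitrarily close to the optimal value $2$. Within Denjoy–Carleman classes, exact tracking is decided by quasianalyticity and a spectral condition. The best factor for followers that fail (2), and a design with bounded memory, remain open.

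## References

[1] Z. Feng and G. Hu, "Resilient time-varying output formation tracking of linear multi-agent systems against unbounded FDI sensor attacks and unreliable digraphs," arXiv:2105.02427, 2021.

[2] H. Fawzi, P. Tabuada, and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[3] Y. Nakahira and Y. Mo, "Attack-resilient $H_2$, $H_\infty$, and $\ell_1$ state estimator," arXiv:1803.07053, 2018.

[4] S. Zuo, Y. Zhang, and Y. Wang, "Resilient containment control of heterogeneous multi-agent systems against unbounded sensor and actuator attacks," arXiv:2301.07823, 2023.

[5] Y. Wang, M. Rajabinezhad, D. Panagou, and S. Zuo, "Certified resilient collision-free control framework for heterogeneous multi-agent systems against exponentially unbounded FDI attacks," arXiv:2501.00973, 2025.

[6] M. Nematollahi, K. Khorasani, and N. Meskin, "Resilient output containment under undisclosed leader dynamics and actuator attacks," arXiv:2606.27257, 2026.

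[7] A. Stafström, D. Arnström, A. Miksits, and D. Umsonst, "Peak bounds for the estimation error under sensor attacks," arXiv:2602.04568, 2026.

[8] C. He and J. Huang, "A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances," arXiv:2601.09471, 2026.

[9] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768, 2026.

[10] M. Simchowitz, K. Singh, and E. Hazan, "Improper learning for non-stochastic control," in *Proc. Conf. Learning Theory*, 2020.

[11] D. N. C. Tse, M. A. Dahleh, and J. N. Tsitsiklis, "Optimal asymptotic identification under bounded disturbances," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[12] M. Milanese and A. Vicino, "Optimal estimation theory for dynamic systems with set membership uncertainty: An overview," *Automatica*, vol. 27, 1991.

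[13] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

[14] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*, Plenum, 1977.

[15] N. Dokuchaev, "Predictability on finite horizon for processes with exponential decrease of energy on higher frequencies," *Signal Processing*, vol. 90, 2010; see also arXiv:0708.0347.

[16] S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Autom. Control*, vol. 33, 1988.

[17] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," arXiv:cs/0601007, 2006.

[18] A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram, "Distributed state estimation over time-varying graphs: Exploiting the age-of-information," arXiv:2001.07006, 2020.

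[19] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, 1990.
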